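# A SHORT PROOF OF THE OPTIMALITY THEOREM FOR THRESHOLD PROBABILITY IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sakaguchi and Ohtsubo minimize the probability that the reward earned before reaching a target set is at most a given threshold. Their main theorem says that the optimal value is the only solution of the optimality equation, and that some right continuous stationary policy is optimal. We obtain the equation, its uniqueness and a stationary optimal policy together from one telescoping sum, under the original assumptions. The claim of right continuity is false, as a two-state example shows. We determine exactly when it holds, and prove that right continuous stationary $\varepsilon$-optimal policies always exist.

**AMS Subject Classification:** 90C40, 90C39

**Key Words:** semi-Markov decision process, threshold probability, optimality equation, stationary policy, right continuous policy

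## 1. Introduction

Threshold probability criteria have been studied for many kinds of decision processes. White in [13], Wu and Lin in [14] and Ohtsubo and Toyonaga in [9] treat discounted Markov models, and Ohtsubo in [8] treats undiscounted models with a target set. For semi-Markov models, Huang and Guo in [5] consider a first passage time, and Wen, Cui and Huo in [12] consider a discounted reward.

Sakaguchi and Ohtsubo in [10] minimize $P(V\le w)$, where $V$ is the undiscounted reward of a semi-Markov decision process up to a first passage time. Their main result, [10, Theorem 3.2], rests on four lemmas and a preliminary theorem. These supply a recursion for the values of history dependent policies, the solution of every finite horizon problem, the convergence and right continuity of the optimal values, a selection of minimizing actions, and a comparison principle.

A different approach, going back to Dubins and Savage [4], follows a candidate value function along the controlled path. Chatterjee, Cinquemani and Lygeros in [3] use it to characterize optimal policies for a reachability problem whose Bellman equation they have established first. Kiefer et al. in [7, Lemmas 1, 7 and 8] apply submartingale convergence to a limit of finite horizon values. Closest to our method, Bhabak et al. in [1] treat a partially observable stopping game with a first passage risk probability. They construct a fixed point by monotone iteration and identify it through martingale-type arguments, under a uniform non-explosion condition.

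Our aim is to reduce the proof of the theorem in [10] to two steps: the optimality equation has a solution, and every solution is the optimal value. The first step is the monotone iteration of positive dynamic programming (Blackwell [2]). The second is a standard telescoping sum, a discounted form of which appears in Kakade and Langford [6]. Neither device is new. The saving comes from the fact that any function with the correct boundary values, evaluated along the path, is *eventually equal* to the indicator of $\{V\le w\}$. We therefore need no finite horizon problem, comparison principle, martingale limit theorem or selection theorem. No property of the value functions, not even measurability, has to be proved in advance.

One assertion of [10, Theorem 3.2] cannot be proved, because it is false: an optimal policy cannot always be chosen right continuous in the threshold. Section 2 fixes the model, and Section 3 is the complete proof of all the other assertions. Section 4 gives correct replacements for the right continuity assertion, and Section 5 gives the counterexample.

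## 2. Notations and Formulation

We use the model of [10]. Measurability always means Borel measurability. The data are as follows:

(i) a countable state space $S$ and a nonempty target set $B\subset S$;

(ii) a nonempty finite action set $A(i)$ for each $i\in S$;

(iii) a bounded measurable reward rate $r(i,a,t)\ge0$;

(iv) a semi-Markov kernel $Q^a_{ij}(t)=p^a_{ij}G^a_{ij}(t)$, where $p^a_{ij}$ is a transition probability and $G^a_{ij}$ is a sojourn time distribution.

Let $X_n$ and $A_n$ be the state and the action at the $n$-th decision time $\tau_n$, with $\tau_0=0$. Given the past, with $X_n=i$ and $A_n=a$, the event $\{X_{n+1}=j,\ \tau_{n+1}-\tau_n\le t\}$ has probability $Q^a_{ij}(t)$. The reward of one sojourn and the remaining threshold are

$$Y_n=\int_{\tau_n}^{\tau_{n+1}}r(X_n,A_n,t)\,dt,\qquad W_0=w,\qquad W_{n+1}=W_n-Y_n .$$

A policy $\pi$ chooses each $A_n\in A(X_n)$ as a measurable function of $(X_0,W_0,\dots,X_n,W_n)$. We write $P^\pi_{(i,w)}$ and $E^\pi_{(i,w)}$ for probability and expectation when $(X_0,W_0)=(i,w)$. A decision rule is a measurable map $f$ on $S\times\mathbb R$ with $f(i,w)\in A(i)$. The stationary policy $\{f\}^\infty$ takes $A_n=f(X_n,W_n)$. As in [10], $f$ and $\{f\}^\infty$ are called *right continuous* if, for every $(i,w)$, the map $f(i,\cdot)$ is constant on some interval $[w,w+\mu)$ with $\mu>0$.

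Put $N=\inf\{n\ge 0:X_n\in B\}$, so that the target is first reached at time $\tau_N$. The following are Assumptions 2.1–2.3 and 3.1 of [10], and they are in force throughout.

**Assumption 2.1.** Sojourn times are positive: $G^a_{ij}(0)=0$.

**Assumption 2.2.** If $i\in B$ and $a\in A(i)$, then $\sum_{j\in B}p^a_{ij}=1$ and $r(i,a,t)=0$ for $t\ge0$.

**Assumption 2.3.** $N<\infty$ almost surely, for every policy and every $(i,w)$.

**Assumption 2.4.** $r(i,a,\tau_n+t)=r(i,a,t)$ almost surely, for all $i$, $a$, $n$ and $t\ge0$.

The total reward, the criterion and the optimal value are

$$V=\sum_{n<N}Y_n,\qquad F^\pi(i,w)=P^\pi_{(i,w)}(V\le w),\qquad F^*=\inf_\pi F^\pi .$$

A policy $\pi$ is *optimal* if $F^\pi=F^*$ on $S\times\mathbb R$.

Put $I(i,w)=I_{[0,\infty)}(w)$. Let $\mathcal F$ be the set of measurable functions $F$ on $S\times\mathbb R$ with $0\le F\le I$; this is the class $\mathcal F$ of [10]. Let $\mathcal F_B$ consist of those $F\in\mathcal F$ with $F=I$ on $B\times\mathbb R$. With $y(i,a,t)=\int_0^t r(i,a,s)\,ds$, define

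$$L^aF(i,w)=\sum_{j\in S}\int_0^\infty F\bigl(j,\,w-y(i,a,t)\bigr)\,Q^a_{ij}(dt),$$

$$L^fF(i,w)=L^{f(i,w)}F(i,w),\qquad UF(i,w)=\min_{a\in A(i)}L^aF(i,w).$$

Assumption 2.4 and Fubini's theorem give $Y_n=y(X_n,A_n,\tau_{n+1}-\tau_n)$ almost surely. Conditioning on the past at time $\tau_n$, we get for $F\in\mathcal F$

$$E^\pi_{(i,w)}\,F(X_{n+1},W_{n+1})=E^\pi_{(i,w)}\,L^{A_n}F(X_n,W_n).\tag{2.1}$$

## 3. Optimal Value and Optimal Policy

This section proves the main theorem. It needs one lemma.

**Lemma 3.1.** *For every $F\in\mathcal F_B$, every policy $\pi$ and every $(i,w)$,*

$$F^\pi(i,w)-F(i,w)=\sum_{n=0}^\infty E^\pi_{(i,w)}\bigl[(L^{A_n}F-F)(X_n,W_n)\bigr].\tag{3.1}$$

*Proof.* By (2.1), the first $m$ terms add up to $E^\pi_{(i,w)}F(X_m,W_m)-F(i,w)$. For $m\ge N$, Assumption 2.2 gives $X_m\in B$ and $W_m=w-V$, so $F(X_m,W_m)=I_{\{V\le w\}}$. Since $N<\infty$ almost surely, bounded convergence yields (3.1). □

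The following is [10, Theorem 3.2] without the claim of right continuity, and with a converse added in (ii).

**Theorem 3.1.** *(i) The equation $F=UF$ has exactly one solution in $\mathcal F_B$, namely $F^*$.*

*(ii) There is a decision rule $f$ with $F^*=L^fF^*$. A stationary policy $\{f\}^\infty$ is optimal if and only if $F^*=L^fF^*$ on $B^c\times\mathbb R$.*

*Proof. A solution exists.* Let $F\in\mathcal F_B$. Then $L^aF$ is measurable by Fubini's theorem, lies between $0$ and $I$ because $y\ge0$, and equals $I$ on $B\times\mathbb R$ by Assumption 2.2. So the monotone operator $U$ maps $\mathcal F_B$ into itself. As $I$ is the largest element of $\mathcal F_B$, the sequence $U^nI$ decreases to some $H\in\mathcal F_B$. By bounded convergence,

$$UH=\min_a\,\inf_n L^aU^nI=\inf_n\,\min_a L^aU^nI=H .$$

*Every solution is $F^*$.* Let $F\in\mathcal F_B$ satisfy $F=UF$. Every term in (3.1) is nonnegative, so $F\le F^\pi$ for all $\pi$. Order each finite set $A(i)$, and let $f(i,w)$ be the first action $a$ with $L^aF(i,w)=F(i,w)$. This $f$ is measurable, and for $\pi=\{f\}^\infty$ every term in (3.1) is zero. Hence $F=F^{\{f\}^\infty}=F^*$.

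The last argument applies to any rule $f$ with $L^fF^*=F^*$, and this equality is automatic on $B\times\mathbb R$. Conversely, if $\{f\}^\infty$ is optimal, then all the nonnegative terms of (3.1) with $F=F^*$ vanish. The term $n=0$ gives $L^fF^*=F^*$. □

This completes the proof of the main theorem. The iteration results [10, Theorems 4.1 and 4.2] also follow.

**Corollary 3.1.** *(i) If $K\in\mathcal F$ and $K\ge F^*$, then $U^nK\to F^*$.*

*(ii) Let $\pi_n=\{f_n\}^\infty$ satisfy $L^{f_{n+1}}F^{\pi_n}=UF^{\pi_n}$ for $n\ge0$. Then $F^{\pi_n}$ decreases to $F^*$. If $L^{f_n}F^{\pi_n}=UF^{\pi_n}$, then $\pi_n$ is optimal.*

*Proof.* (i) We have $F^*\le U^nK\le U^nI\downarrow F^*$.

(ii) The proof of Theorem 3.1, with $L^{f_n}$ in place of $U$, shows that $F^{\pi_n}\in\mathcal F_B$ and $F^{\pi_n}=L^{f_n}F^{\pi_n}\ge UF^{\pi_n}$. So for $F=F^{\pi_n}$ and $\pi=\pi_{n+1}$, every term in (3.1) is nonpositive. Keeping only the first gives $F^{\pi_{n+1}}\le UF^{\pi_n}\le F^{\pi_n}$. By induction, $F^*\le F^{\pi_n}\le U^nI\downarrow F^*$. The last assertion follows from uniqueness in Theorem 3.1(i). □

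## 4. Right Continuous Policies

This section determines how much of the right continuity assertion is true. Put

$$d^a(i,w)=L^aF^*(i,w)-F^*(i,w).$$

By Theorem 3.1, $\min_a d^a=0$ everywhere, and $d^a=0$ on $B\times\mathbb R$ for all $a$. We begin with a selection lemma. Its proof is the usual argument that the line with the half-open interval topology is Lindelöf (Sorgenfrey [11]).

**Lemma 4.1.** *Let $e:S\to[0,\infty)$. Suppose that for each $(i,w)$ there are $a\in A(i)$ and $\mu>0$ with $d^a(i,\cdot)\le e(i)$ on $[w,w+\mu)$. Then some right continuous decision rule $f$ satisfies $d^{f(i,w)}(i,w)\le e(i)$ for all $(i,w)$.*

*Proof.* Fix $i$. For each $w$ choose such an action $a_w$ and such an interval $J_w=[w,w+\mu_w)$. The union $O$ of the interiors of these intervals is covered by countably many of them. The intervals $J_w$ with $w\notin O$ are pairwise disjoint, so $\mathbb R\setminus O$ is countable. Thus a sequence $J_{w_1},J_{w_2},\dots$ covers $\mathbb R$.

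Put $f(i,u)=a_{w_k}$, where $k$ is the least index with $u\in J_{w_k}$. This rule is measurable and satisfies the bound. A sufficiently small increase of $u$ does not change its membership in any of $J_{w_1},\dots,J_{w_k}$, so $f$ is right continuous. □

**Theorem 4.1.** *(i) A right continuous stationary optimal policy exists if and only if the following condition holds:*

> *(R) For each $(i,w)$ there are $a\in A(i)$ and $\mu>0$ with $d^a(i,\cdot)=0$ on $[w,w+\mu)$.*

*(ii) Let $D\subset[0,\infty)$ have finitely many points in each bounded interval. If $y(i,a,t)\in D$ for $Q^a_{ij}$-almost all $t$ and all $i,a,j$, then (R) holds. This includes all models with finitely many states and unit sojourn times.*

*(iii) With no further assumption, for each $\varepsilon>0$ there is a right continuous stationary policy $\pi$ with $F^\pi\le F^*+\varepsilon$ on all of $S\times\mathbb R$.*

*Proof.* (i) By Theorem 3.1(ii), $\{f\}^\infty$ is optimal exactly when $d^{f(i,w)}(i,w)=0$ for all $(i,w)$. If such an $f$ is right continuous, then (R) holds with $a=f(i,w)$. The converse is Lemma 4.1 with $e=0$.

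(ii) Let $\Sigma$ be the set of finite sums of elements of $D$, including the empty sum $0$. The positive elements of $D$ are bounded away from $0$, so $\Sigma$ also has finitely many points in each bounded interval. Consider the property

$$F(i,w)=F(i,w')\quad\text{whenever } w<w' \text{ and } (w,w']\cap\Sigma=\emptyset .$$

The function $I$ has this property. It is preserved by $L^a$, since $\Sigma+D\subset\Sigma$, and also by minima and pointwise limits. Hence $F^*=\lim U^nI$ and all $d^a$ have it. Given $(i,w)$, choose $a$ with $d^a(i,w)=0$ and $\mu>0$ with $(w,w+\mu)\cap\Sigma=\emptyset$. This proves (R).

(iii) By induction and bounded convergence, each $U^nI$ is nondecreasing and right continuous in $w$. The same is true of $F^*=\inf_nU^nI$, because $\inf_{w'>w}$ and $\inf_n$ commute. Hence every $d^a(i,\cdot)$ is right continuous, and Lemma 4.1 applies to every strictly positive function $e$.

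To choose $e$, we bound the number $M_j$ of indices $n$ with $X_n=j$, for $j\notin B$. Put

$$u_0=I_{B^c},\qquad u_{n+1}(i)=\max_{a\in A(i)}\sum_jp^a_{ij}u_n(j).$$

Since $B$ cannot be left, $u_n$ decreases to a limit $u\le I_{B^c}$. Since $A(i)$ is finite, $u(i)=\sum_jp^{g(i)}_{ij}u(j)$ for some $g(i)\in A(i)$. Under $\sigma=\{g\}^\infty$, Assumption 2.3 gives

$$u(i)=E^\sigma_{(i,w)}u(X_n)\le P^\sigma_{(i,w)}(X_n\notin B)\to0 .$$

So for each $j\notin B$ there is an integer $m_j\ge1$ with $u_{m_j}(j)\le1/2$.

Let $\pi$ be any stationary policy. By induction, $P^\pi_{(j,w)}(X_n\notin B)\le u_n(j)$ for all $w$. Thus after any visit to $j$, the chain $(X_n,W_n)$ is in $B\times\mathbb R$ within $m_j$ steps with probability at least $1/2$. The strong Markov property gives $P^\pi_{(i,w)}(M_j>km_j)\le2^{-k}$ for $k\ge0$, and therefore $E^\pi_{(i,w)}M_j\le2m_j$.

Choose $e>0$ with $\sum_{j\notin B}2m_je(j)\le\varepsilon$. Let $f$ be given by Lemma 4.1, and let $\pi=\{f\}^\infty$. Then (3.1) with $F=F^*$ yields

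$$F^\pi(i,w)-F^*(i,w)\le\sum_{j\notin B}e(j)\,E^\pi_{(i,w)}M_j\le\varepsilon .\qquad\square$$

## 5. A Counterexample

We finally show that Assumptions 2.1–2.4 do not imply the existence of a right continuous optimal policy.

**Example 5.1.** Take $S=\{1,2\}$ and $B=\{2\}$. State $2$ is absorbing, with one action, unit sojourn times and no reward. State $1$ has two actions $a_+$ and $a_-$. Both have reward rate $1$ and lead to state $2$. Their sojourn times lie in $(0,1]$ and have the distribution functions

$$G_\pm(t)=t\pm\tfrac14\,t^2(1-t)\sin(1/t),\qquad 0<t\le1 .$$

These are distribution functions, since $G_\pm(0+)=0$, $G_\pm(1)=1$ and

$$G_\pm'(t)=1\pm\tfrac14\bigl[(2t-3t^2)\sin(1/t)-(1-t)\cos(1/t)\bigr]\ge\tfrac12 .$$

Assumptions 2.1–2.4 hold, because $N\le1$ and $r$ does not depend on time.

Starting from state $1$ we have $V=\tau_1$. Hence $F^\pi(1,w)=G_\pm(w)$ when the first action of $\pi$ at $(1,w)$ is $a_\pm$. For $0<w<1$, an optimal policy must therefore choose $a_-$ where $\sin(1/w)>0$ and $a_+$ where $\sin(1/w)<0$. Both signs occur in every interval $(0,\mu)$. So the first decision rule of an optimal policy is never right continuous at $(1,0)$. Adding a constant $c>0$ to both sojourn times moves the failure to the threshold $w=c$.

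Thus the right continuity assertion of [10, Theorem 3.2(ii)] is false. The error is in [10, Lemma 3.2], whose proof supposes that one of finitely many right continuous functions stays minimal on some interval $[w,w+\mu)$. The functions $G_+$ and $G_-$ show that this can fail. By Theorem 4.1(i), condition (R) is exactly what must be added for the theorem to hold as printed.
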